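# Some LCPs on which Lemke's algorithm stays sparse but runs long

Claude

*Autonomous unpublished manuscript*

**Abstract** Adler, Cottle and Pang gave two conditions of order $s$ on a matrix and a covering vector under which Lemke's algorithm solves a Linear Complementarity Problem (LCP) of order $n$ in $O(n^s)$ nondegenerate pivots, for fixed $s$. We show that for every $s\ge4$ this exponent can be lowered to $s-2$ but not below $s-3$. The examples have positive matrices, the covering vector of all ones, and data of polynomial length. Under the same two conditions, deciding whether a given solution is the one Lemke's algorithm returns is W[2]-hard in $s$. If the Strong Exponential Time Hypothesis holds, no method decides it with exponent $(1-\delta)s$ for a constant $\delta>0$. Lastly, we consider the truncated comparison matrices that those authors state to yield strongly polynomially resolvable LCPs. Solvability in this class is NP-complete as soon as one entry per row is discarded.

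**Mathematics Subject Classification** 90C33 · 68Q17

## 1 Introduction

The Linear Complementarity Problem $(q,M)$ asks for a vector $z\in\mathbb R^n$ such that
$$0\le z\perp q+Mz\ge0. \tag{1}$$
Deciding whether one exists is NP-complete [2], and complementary pivot methods such as Lemke's Scheme 1 (LS1) [10] can take exponentially many steps [3, 6, 11, 12, 15]. On special classes, however, a well-chosen covering vector makes LS1 strongly polynomial [13].

Adler, Cottle and Pang [1] enlarged these classes by limiting the size of the supports that LS1 can meet. Their Theorem 5 assumes the following of $M$, a vector $d>0$ and an integer $s$:

(i) no nonzero vector with at most $s$ positive components solves $(\lambda d,M)$ for any $\lambda\ge0$;

(ii) for every index set $\alpha$ with $|\alpha|=s$, there is a $y\ge0$, vanishing outside $\alpha$, such that $x=My-d\ge0$ and $x_\alpha=0$.

A nondegenerate run of LS1 with covering vector $d$ then ends at a solution with at most $s$ positive components. For fixed $s$ it takes $O(n^s)$ pivots [1, Remark 9]. When (i) is replaced by their monotonicity condition (b1), the bound drops to $s+1$ [1, Theorem 1].

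Condition (ii) makes every $s$-set carry a solution of one and the same LCP. One might expect so strong a requirement to keep the path short even without monotonicity. The exponential examples cited above do not settle this, since their supports grow with $n$ and they were not designed to satisfy (ii). We know of no earlier lower bound under (i) and (ii).

In Sects. 2–4 we prove that, for fixed $s\ge4$, the worst case lies between $\Omega(n^{s-3})$ and $O(n^{s-2})$. The remaining factor of $n$ is left open. Section 5 extends the lower bound, under complexity assumptions, to every method of computing the solution that LS1 returns. Section 6 shows that the assertion with which [1] closes, stated there without proof, is false unless P = NP.

### Terminology and notation

General background is in [4]. The vector of all ones is $e$, and $D_\alpha$ is the diagonal 0–1 matrix with ones in the positions $\alpha$. LS1 works with
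$$w=q+dz_0+Mz. \tag{2}$$
Let $F_\alpha$ be the set of solutions of (2), of any sign, with $w_i=0$ for $i\in\alpha$ and $z_i=0$ for $i\notin\alpha$.

Each edge followed by LS1 is the nonnegative part of a line $F_\alpha$, and the primary ray has $\alpha=\emptyset$. A pivot ends each edge. Unless $z_0$ leaves the basis, that pivot produces a nonbasic pair $\{w_j,z_j\}$, and the index set of the next edge is obtained by inserting or deleting $j$. A run is *nondegenerate* if all basic variables are positive after every pivot. Such a run never repeats an edge.

## 2 Counting the pivots

Let $\Lambda(n,s)$ be the largest number of pivots in a nondegenerate run of LS1 on a triple $(q,d,M)$ of order $n$ satisfying (i) and (ii).

**Theorem 1** *If $s\ge4$ and $n\ge2(s-2)$, then*
$$2\Big(\frac n{s-2}\Big)^{s-3}<\Lambda(n,s)\le2+2\sum_{i=0}^{s-2}\binom{n-1}{i}.$$
*The lower bound holds with $d=e$, with every entry of $M$ between 1 and 6, and with rational data computable in time polynomial in $n$, uniformly in $s$.*

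*Proof of the upper bound.* Let $\alpha_0=\emptyset,\alpha_1,\dots,\alpha_J$ be the index sets of the successive edges, so that there are $J+1$ pivots. Suppose some set has size $s$, and let $\alpha_t$ be the first. The entering variable on this edge is some $z_j$, and it parametrizes $F_{\alpha_t}$.

With $x,y$ as in (ii), the vector $(\Delta w,\Delta z_0,\Delta z)=(x,-1,y)$ is a nonzero direction of that line. Hence $y_j>0$, and this is the direction of travel. Only $z_0$ decreases, so $t=J$.

Thus $\alpha_0,\dots,\alpha_{J-1}$ are distinct sets of size at most $s-1$. Their sizes alternate in parity, so at least $(J-1)/2$ of them have one of the sizes $s-2,s-4,\dots$. By Pascal's rule there are $\sum_{i=0}^{s-2}\binom{n-1}i$ sets of these sizes. □

The lower bound occupies the next two sections.

## 3 A long sequence of small index sets

Put $k=s-3$ and $m=\lfloor n/(s-2)\rfloor\ge2$. We divide the $n$ indices into

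- *blocks* $B_r=\{(r,1),\dots,(r,m)\}$ for $r=1,\dots,k$;
- *controls* $c_1,\dots,c_m$;
- $n-(k+1)m$ *idle* indices.

Write $B_{>r}=B_{r+1}\cup\dots\cup B_k$.

The path will follow a reflected Gray code, with shortcuts that keep its sets small. Gray codes underlie the classical exponential examples [3, 12], and shortcutting them to limit set sizes is an idea of [8, 16]. Our task is to make LS1 take these shortcuts while (ii) holds.

To each block index we attach a *guard*
$$\kappa_{r,i}(W)=a_{r,i}+\sum_{j\in W}b_{r,i;j},\qquad W\subseteq B_{>r}.$$
Here $a_{r,i}$ is an odd integer and the $b_{r,i;j}$ are even integers, all at most $2n$ in absolute value. In particular, guards never vanish. We always take
$$\kappa_{r,1}(W)=-1,\qquad \kappa_{r,m}(W)=2(k-r-|W|)+1. \tag{3}$$
The guards are *plain* if all the others are identically 1. Plain guards suffice for Theorem 1.

Let $\iota=\iota_r(W)$ be the largest $i$ with $\kappa_{r,i}(W)<0$. The *sweep* of $W$ is obtained by adjoining $W$ to each of the following subsets of $B_r$, where only second coordinates are shown:
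$$\emptyset,\ \{\iota\},\ \{\iota,\iota+1\},\ \{\iota+1\},\ \dots,\ \{m-1,m\},\ \{m\}.$$
It has $2(m-\iota+1)$ terms.

Let the sequence $L_{k+1}$ have the single term $\emptyset$. For $r=k,\dots,1$, form $L_r$ by replacing the $t$th term of $L_{r+1}$ with its sweep, read forward if $t$ is odd and backward if $t$ is even. *Step $t$* of a sequence joins its terms $t$ and $t+1$. We call the step odd or even according to $t$.

**Lemma 2** *Put $V_1=\emptyset$ and $V_r=\{(r-1,m)\}$ for $r\ge2$.*

*(a) For $r\le k$, the sequence $L_r$ has even length and ends with $\{(k,m)\}$. Its terms have at most $k-r+2$ elements.*

*(b) Every step of $L_1$ joins, in some order, sets $U$ and $U\cup\{j\}$ of one of the following types, where $W\subseteq B_{>r}$:*

- *up: $U=\{(r,i)\}\cup W$ and $j=(r,i+1)$;*
- *entry: $U=V_r\cup W$ and $j=(r,\iota_r(W))$;*
- *down: $U=V_r\cup\{(r,i+1)\}\cup W$ and $j=(r,i)$, with $i\ge\iota_r(W)$.*

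*The odd steps are exactly the entry and down steps with $r=1$.*

*(c) The terms of $L_1$ that meet $B_k$ form a final segment, which is preceded by $V_k$. With plain guards, this segment has $N\ge(m+1)^k$ terms.*

*Proof* (a) Sweeps have even length. The sequence $L_k$ ends with $\{(k,m)\}$. For $r<k$ the last sweep of $L_r$ is read backward, so $L_r$ and $L_{r+1}$ have the same last term.

Inductively, a term $W$ of $L_{r+1}$ has at most $k-r+1$ elements. If equality holds, then $\iota_r(W)=m$ by (3), and the sweep adds at most one element. Otherwise it adds at most two.

(b) Inside a sweep of $L_r$, in either direction, the entry and down moves are odd steps and the up moves are even steps. The step between sweeps $t$ and $t+1$ is even. It copies step $t$ of $L_{r+1}$, with $B_r$-part $\{(r,m)\}$ if $t$ is odd and $\emptyset$ if $t$ is even. Thus an odd step acquires the last index of the preceding block and becomes even, while an even step acquires nothing and stays even. This gives (b).

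(c) The terms of $L_k$ meeting $B_k$ are all but the first, and substituting sweeps preserves final segments. The step into the segment is an entry step with $r=k$, so it starts at $V_k$.

Take plain guards, and let $N_r$ be the length of this segment in $L_r$. Then $N_k=2m-1\ge m+1$. Let $r<k$. In the segment of $L_{r+1}$, the last term has size $1\le k-r$, and every term of size $k-r+1$ is followed by one of size $k-r$. So at least half of its terms have size at most $k-r$. These have sweeps of length $2m$, and the others have sweeps of length 2. Hence $N_r\ge(m+1)N_{r+1}$. □

## 4 Attaining the lower bound

Let $\varepsilon>0$ be small. Asymptotic notation in this section refers to $\varepsilon\to0$ with everything else fixed, except where we bound the length of the data. We take
$$d=e,\qquad q=p-6s^2e,\qquad M=3ee^{\mathrm T}+K-I. \tag{4}$$
In the variables
$$h=w+z,\qquad \tau=z_0-6s^2+3e^{\mathrm T}z,$$
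equation (2) becomes $h=p+\tau e+Kz$. We define $p$ and $K$ by listing the rows of this equation. Set
$$p_{r,i}=\varepsilon^{4mr+2i},\qquad \xi_1=\varepsilon\sum_{l}z_{c_l},\qquad \xi_r=\varepsilon z_{r-1,m}\ \ (r\ge2),\qquad \theta=2-\frac3{2s}.$$
An idle index has $h_j=1+\tau$. With the convention $z_{r,0}=z_{r,m+1}=0$, the other rows are
$$h_{r,i}=p_{r,i}+\tau-\varepsilon(z_{r,i-1}+z_{r,i+1})+\sum_{r'<r}\xi_{r'}+\varepsilon^{2(m+1-i)}\Big(a_{r,i}\,\xi_r+\sum_{j\in B_{>r}}b_{r,i;j}z_j\Big), \tag{5}$$
$$h_{c_i}=1+\tau+\frac1s\sum_{j\ne c_i}z_j+\theta\Big(\sum_{l>i}z_{k,l}-z_{k,i}\Big)+\chi z_{1,1}. \tag{6}$$
The constant $\chi\in\{0,1\}$ is 0 for Theorem 1 and 1 in Sect. 5.

The matrix $K$ has zero diagonal, and its rows other than the control rows are $O(\varepsilon)$. For small $\varepsilon$ the entries of $M$ therefore lie between 1 and 6. As $M$ is positive, (i) holds.

The two kinds of rows have separate jobs. The rows (5) select the next step of $L_1$ when $\tau$ is near zero. The rows (6) count the support: they turn the path back when it is small, and let $\tau$ grow freely when it has size $s$. We treat the counting first.

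If $\alpha$ meets $B_k$, let $c(\alpha)=c_i$, where $i$ is largest with $(k,i)\in\alpha$.

**Lemma 3** *Let $|\alpha|\le s$ and let $\varepsilon$ be small. Then $F_\alpha$ is a line parametrized by $\tau$. The components of $y=dh/d\tau$ outside the controls tend to 1.*

*(a) Suppose that $|\alpha|=s$, or that $\alpha$ is nonempty and misses $B_k$, or that $\chi=1$ and $(1,1)\in\alpha$. Then $y>0$ and $dz_0/d\tau<0$.*

*(b) Suppose that $\alpha$ meets $B_k$, contains no control and has $|\alpha|\le s-2$, and that $\chi=0$ or $(1,1)\notin\alpha$. Then $y_{c(\alpha)}\le-1/(2s)+o(1)$, and all other components of $y$ are positive.*

*Moreover, $M$ and $d$ satisfy (ii).*

*Proof* On $F_\alpha$ we have $z=D_\alpha h$, so $(I-KD_\alpha)h=p+\tau e$. By continuity it suffices to study $y=e+KD_\alpha y$ at $\varepsilon=0$. There $y_j=1$ outside the controls, while each control $c$ satisfies
$$y_c=1+\frac1s\sum_{j\in\alpha\setminus\{c\}}y_j+\theta\nu_c+\chi\,|\alpha\cap\{(1,1)\}|. \tag{7}$$
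Here $\nu_c=-1$ for $c=c(\alpha)$, and $\nu_c\ge0$ otherwise.

For the controls in $\alpha$, (7) has the form $y=f+Ay$, where $A\ge0$ has row sums at most $(s-1)/s$. Thus $(I-A)^{-1}$ exists and is nonnegative, and $I-KD_\alpha$ is nonsingular.

For (a), let $\hat y$ equal 0 at $c(\alpha)$, if that is defined, and 1 elsewhere. At $\hat y$, the right side of (7) is at least 1 for $c\ne c(\alpha)$. For $c=c(\alpha)$ it is at least $1+(s-1)/s-\theta=1/(2s)$ in the first case, and at least $2-\theta>0$ in the third. Since $(I-A)^{-1}\ge0$, we get $y\ge\hat y$ on $\alpha$. Substituting in (7) gives $y>0$. Also $e^{\mathrm T}D_\alpha y\ge1$, so $dz_0/d\tau=1-3e^{\mathrm T}D_\alpha y<0$.

For (b), equation (7) gives $y_{c(\alpha)}=(|\alpha|-s+\frac32)/s$, and $y_c\ge1$ for the other controls.

Finally, let $|\alpha|=s$. Scale the direction found in (a) so that $\Delta z_0=-1$. Its $z$-part and $w$-part are the vectors required by (ii). □

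For $j\notin\alpha$, a *corner* between $\alpha$ and $\alpha\cup\{j\}$ is a point of $F_\alpha$ at which $h_j=0$ and every other component of $h$ is positive. Such a point also lies on $F_{\alpha\cup\{j\}}$.

**Lemma 4** *For small $\varepsilon$ there is a corner*

*(a) between $\emptyset$ and $\{(k,m)\}$;*

*(b) between the two sets of every even step of $L_1$;*

*(c) between the two sets of every odd step of $L_1$, after any one control $c$ is adjoined to both.*

*At these corners $\tau$ and all components of $z$ are $o(1)$, except that $z_c\to1$ in (c).*

*Proof* For (a), take $z=0$ and $\tau=-p_{k,m}$. This works because $p_{k,m}$ is the unique smallest component of $p$.

In the other cases, let $\alpha$ be the smaller of the two sets. We must solve $z_l=h_l$ $(l\in\alpha)$ and $h_j=0$ for $z_\alpha$ and $\tau$. Isolating $\tau$ in the last equation puts the system in the form $x=f+Ax$. Suppose that $\hat x$ has nonzero entries and that

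- $(f+A\hat x)_\mu\sim\hat x_\mu$ for every $\mu$;
- $A_{\mu\nu}\hat x_\nu$ is $O(\hat x_\mu)$ for $\nu<\mu$, and is $o(\hat x_\mu)$ for $\nu\ge\mu$.

Then the system has a unique solution, and $x_\mu\sim\hat x_\mu$. Indeed, after scaling by $\hat x$, the matrix $I-A$ is a bounded unit lower triangular matrix plus $o(1)$. Its inverse is therefore bounded, while the residual at $e$ is $o(1)$. Below, the unknowns are listed in an order to which this observation applies.

*Up steps.* Here $\alpha=\{(r,i)\}\cup W$ with $i<m$, so $\xi_{r'}=0$ for $r'\le r+1$. Put $P=p_{r,i}$. The equations read
$$\begin{aligned}
z_{r,i}&=P+\tau+O(\varepsilon^2\|z_W\|),\\
\tau&=\varepsilon z_{r,i}-\varepsilon^2P+O(\varepsilon^2\|z_W\|),\\
z_l&=\tau+o(\varepsilon P)+O(\varepsilon\|z_W\|)\qquad(l\in W).
\end{aligned}$$
Hence $z_{r,i}\sim P$, $\tau\sim\varepsilon P$ and $z_l\sim\varepsilon P$ for $l\in W$.

Order the block indices lexicographically. Those before $(r,i)$ have $h_l\sim p_l$, and those after $(r,i+1)$ have $h_l\sim\varepsilon P$. Controls and idle indices have $h_l\to1$. All these values are positive.

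*Entry and down steps.* Let $u=c$ if $r=1$, and let $u=(r-1,m)$ otherwise. Thus $u\in\alpha$, $\xi_r=\varepsilon z_u$, and $\xi_{r'}=0$ for $r'<r$. Recalling that $p_c=1$, put
$$X=\varepsilon p_u,\qquad g_l=\varepsilon^{2(m+1-l)}X,\qquad \kappa_l=\kappa_{r,l}(W),\qquad \iota=\iota_r(W).$$
Then $g_l=\varepsilon^2g_{l+1}$ and $g_1\ge\varepsilon^{4mr+1}$. So every component of $p$ in $B_r\cup B_{>r}$ is $o(g_1)$.

The first unknowns are $z_u\sim p_u$ and then $z_l\sim X$ for $l\in W$. Suppose the remaining unknowns are $O(\varepsilon^2X)$. Then (5) gives $h_l\sim X$ for every $l\in B_{>r}$, the dominant term being $\xi_r$, and
$$h_{r,l}=\tau+(\kappa_l+o(1))g_l-\varepsilon(z_{r,l-1}+z_{r,l+1}). \tag{8}$$

For an entry step, $z$ vanishes on $B_r$. The equation $h_{r,\iota}=0$ gives the last unknown, $\tau\sim-\kappa_\iota g_\iota>0$. By (8), $h_{r,l}\sim\tau$ for $l<\iota$, and $h_{r,l}\sim\kappa_lg_l>0$ for $l>\iota$.

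For a down step, $\kappa_l>0$ for all $l>i$. The last two unknowns are $z_{r,i+1}\sim\kappa_{i+1}g_{i+1}$ and, from $h_{r,i}=0$, $\tau\sim\varepsilon\kappa_{i+1}g_{i+1}$. By (8), $h_{r,l}\sim\tau>0$ for $l<i$, and $h_{r,l}\sim\kappa_lg_l>0$ for $l>i$.

In both cases the last unknowns are indeed $O(\varepsilon^2X)$. Each unknown contributes negligibly to the equations of those listed before it, so the observation applies.

It remains to check the controls, the idle indices and the blocks before $B_r$. For these, $p_l\ge p_u$ and $h_l=p_l+K_{lu}z_u+O(X)$, with $K_{lu}\ge-O(\varepsilon)$. Hence $h_l>0$. □

List the final segment of Lemma 2(c) in reverse order as $U_1=\{(k,m)\},U_2,\dots,U_N$. Put $U_0=\emptyset$ and $U_{N+1}=V_k$. For $1\le t\le N$, put $U_t^+=U_t\cup\{c(U_t)\}$.

**Proposition 5** *For small $\varepsilon$, the run of LS1 on (4) is nondegenerate.*

*(a) Suppose that $\chi=0$, or that no $U_t$ contains $(1,1)$. Then the edges of the run have the $2N+2$ index sets*
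$$\emptyset,\ U_1,\ U_1^+,\ U_2^+,\ U_2,\ U_3,\ U_3^+,\ U_4^+,\ U_4,\ \dots,\ \alpha_*, \tag{9}$$
*where $\alpha_*=\{(k-1,m)\}$ if $k\ge2$, and $\alpha_*=\{c(U_N)\}$ if $k=1$.*

*(b) Otherwise the run follows (9) up to the first set containing $(1,1)$, and ends on that edge.*

*In both cases, the support of the computed solution is the last index set.*

*Proof* Since $L_1$ has even length, the step joining $U_t$ and $U_{t+1}$ has the parity of $t$, for $t\ge1$. For even $t$, including $t=0$, Lemma 4 gives a corner between $U_t$ and $U_{t+1}$.

For odd $t<N$ we have $c(U_t)=c(U_{t+1})$. Indeed, if $k\ge2$ the step does not touch $B_k$, and if $k=1$ it is a down step. So Lemma 4 gives a corner between $U_t^+$ and $U_{t+1}^+$. The step with $t=N$ is odd exactly when $k=1$, and it supplies the corner leading to $\alpha_*$.

Next let $1\le t\le N$, and suppose that $\chi=0$ or $(1,1)\notin U_t$. By Lemma 2(a), $|U_t|\le k+1=s-2$. The line $F_{U_t}$ already has a corner at which $\tau$ and $z$ are $o(1)$, and hence $h_{c(U_t)}=1+o(1)$. Increase $\tau$ from there. By Lemma 3(b), every component of $h$ increases except $h_{c(U_t)}$, which vanishes at some $\tau\le2s+o(1)$. This point is a corner between $U_t$ and $U_t^+$.

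At all these corners, $\tau\ge-o(1)$ and $e^{\mathrm T}z\le2s(s-2)+o(1)$. Therefore $z_0=6s^2+\tau-3e^{\mathrm T}z>0$.

The first corner is the end of the primary ray. Each intermediate line of the asserted path contains two corners, at which different components of $h$ vanish. Its nonnegative part is thus the segment joining them. At each corner exactly $n$ variables are positive, including $z_0$, and one complementary pair is zero. So the corners are nondegenerate vertices, and LS1 visits them in order.

Lemma 3(a) applies to the last set. Along its edge all components of $h$ increase while $z_0$ falls to zero, so the run ends there with $h>0$. □

*Proof of the lower bound in Theorem 1.* Take plain guards and $\chi=0$. Conditions (i) and (ii) have been verified. By Proposition 5 and Lemma 2(c), the number of pivots is
$$2N+2>2(m+1)^k>2\big(n/(s-2)\big)^{s-3}.$$

It remains to choose $\varepsilon$. The argument that follows applies to any guards and either value of $\chi$. The entries of $2sq$ and $2sM$ are integer polynomials in $\varepsilon$, of degree $O(n)$, with coefficients bounded by $n^{O(1)}$. Every requirement that $\varepsilon$ be small is a strict inequality on an entry, a determinant, a slope or a corner coordinate. By Cramer's rule, each is decided by the signs of integer polynomials with coefficients bounded by some $H=n^{O(n)}$.

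A nonzero polynomial of this kind has no root in $(0,1/(H+1)]$, because its lowest term dominates there. So $\varepsilon=n^{-\gamma n}$ works for an absolute integer constant $\gamma$. Each entry of $q$ and $M$ then has $O(n^2\log n)$ bits. □

**Remark 6** The smallest example has $s=n=4$. Writing $1,2$ for the two block indices, its path is
$$\emptyset,\ \{2\},\ \{2,c_2\},\ \{1,2,c_2\},\ \{1,2\},\ \{1\},\ \{1,c_1\},\ \{c_1\}.$$

**Remark 7** In the examples of Theorem 1, the computed solution has exactly one positive component; it is *super-sparse* in the language of [1]. So even under (i) and (ii), a sparse answer does not imply a short run.

## 5 Elusive solutions

A long path leaves open the possibility that its endpoint can be found by other means. For bimatrix games, Goldberg, Papadimitriou and Savani [7] showed that computing a Lemke–Howson endpoint is PSPACE-complete. Under (i) and (ii) the endpoint can be computed in polynomial time for fixed $s$, so the question here concerns the exponent.

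Following [1], we call a solution *elusive* if LS1, with the given covering vector, does not return it. We use two facts about deciding whether a graph on $v$ vertices has a dominating set of size at most $\ell$.

- The problem is W[2]-hard with parameter $\ell$ [5].
- An $O(v^{\ell-\eta})$ algorithm, for any fixed $\ell\ge3$ and $\eta>0$, would refute the Strong Exponential Time Hypothesis (SETH) [14].

**Theorem 8** *Consider rational instances $(q,M,s,\bar z)$ with the following promise: $M>0$, conditions (i) and (ii) hold with $d=e$, the run of LS1 is nondegenerate, and $\bar z$ is a solution with one positive component. Deciding whether $\bar z$ is elusive is W[2]-hard with parameter $s$. Under SETH, it cannot be decided in time $f(s)\,n^{(1-\delta)s}L^{C}$, where $L$ is the input length, for any function $f$ and constants $\delta>0$ and $C$.*

*Proof* Let $G$ be a nonempty graph with vertex set $\{2,\dots,m-1\}$, and let $\ell\ge1$. Use the construction with $k=\ell+1$, $s=\ell+4$, $n=(\ell+2)m$ and $\chi=1$. Take plain guards, except that for each vertex $i$ we put
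$$\kappa_{1,i}(W)=-1+2\,\big|\{(r,l)\in W: l=i\text{ or }l\text{ is a neighbor of }i\}\big|.$$
By (3), $\iota_1(W)=1$ exactly when $|W|\le\ell$ and the vertices named in $W$ dominate $G$. This is also the condition for $(1,1)$ to occur in the sweep of $W$. So if some $U_t$ contains $(1,1)$, then $G$ has a dominating set of size at most $\ell$.

Conversely, list such a set, with repetitions if needed, as $v_2,\dots,v_k$. By downward induction, $\{(r,v_r),\dots,(k,v_k)\}$ is a term of $L_r$ for each $r\ge2$. Indeed, its part in $B_{>r}$ has $k-r$ elements, so the sweep of that part passes through every singleton of $B_r$. Taking $r=2$ shows that some $U_t$ contains $(1,1)$.

Let $\bar z$ have the single nonzero component $\bar z_{k-1,m}=-q_{k-1,m}/2$. It corresponds to the point of $F_{\alpha_*}$ with $z_0=0$. Whatever $G$ may be, that line has a corner with $z_0>0$ by Lemma 4, so $\bar z$ is a solution by Lemma 3(a). By Proposition 5, it is elusive exactly when $G$ has a dominating set of size at most $\ell$.

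The reduction takes time polynomial in $n$, with exponent independent of $\ell$, and $s=\ell+4$. This proves W[2]-hardness. An algorithm with the stated running time would decide the domination problem in time $O(m^{(1-\delta)\ell+C'})$ for each fixed $\ell$, where $C'$ does not depend on $\ell$ and we may assume $\delta<1$. For large $\ell$ this contradicts SETH. □

**Remark 9** Theorem 8 concerns the particular solution that LS1 selects. It gives no lower bound for finding an arbitrary solution.

## 6 Truncating the comparison matrix

The last class in [1] is defined as follows. In each row of $M$, keep the diagonal entry. Replace the $n-s$ off-diagonal entries of largest absolute value by the negatives of their absolute values, and replace the other $s-1$ by zero. Call the result $\widehat M^s$.

It is stated in [1, end of Sect. 5] that, for fixed $s$, the LCP $(q,M)$ can be resolved in strongly polynomial time whenever $\widehat M^s$ is a **P**-matrix. For $s=1$ nothing is discarded, and the assertion follows from [13]. Unless P = NP, it holds for no larger $s$.

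**Theorem 10** *For every fixed $s\ge2$, deciding whether $(q,M)$ has a solution is NP-complete on rational instances in which $\widehat M^s$ is a **P**-matrix. This holds however ties are broken in forming $\widehat M^s$.*

*Proof* Membership in NP is standard. We reduce from PARTITION [9]: given positive integers $a_1,\dots,a_m$, is $\sum\sigma_ia_i=0$ for some signs $\sigma_i=\pm1$? We may assume $m\ge s$. The notation of the preceding sections is no longer in force. Put
$$A=\sum_i a_i,\qquad b_i=3^{m+1-i}A,\qquad b_i'=b_i+a_i,\qquad R=4^{m+3}b_1,$$
and set $b_{m+1}=b'_{m+1}=0$. For $i\le m$, both $b_i$ and $b'_i$ exceed $\sum_{l>i}b'_l$.

We use the familiar device of nested absolute values. Define $x_0=t$, $x_i=|x_{i-1}|-b_i$ and $F(t)=x_{m+1}$. Define $F'$ in the same way from $b'$. By induction, $|x_i|=|t-\sum_{l\le i}\sigma_lb_l|$, where each $\sigma_l$ is the sign of the preceding remainder. Two facts follow, and both hold for $F'$ and $b'$ as well.

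- For every $t$, there are signs with $F(t)=|t-\sum\sigma_ib_i|$.
- $F$ vanishes at every signed sum $\sum\sigma_ib_i$, because there the remainder $\sum_{l\ge i}\sigma_lb_l$ has sign $\sigma_i$.

The LCP has the $2m+4$ variables $t$, $f$ and $u_i,u_i'$ $(1\le i\le m+1)$. Define affine forms $X_0=t$ and $X_i=2u_i-X_{i-1}-b_i$. Define $X'_i$ likewise from $u'$ and $b'$. Consider the system
$$\begin{aligned}
u_i&=(X_{i-1})_+,\qquad u_i'=(X'_{i-1})_+,\\
f&=\big(R\,(t+X_{m+1}+X'_{m+1})\big)_+,\\
t&=\Big(\frac fR+\frac2R\sum_i(u_i+u_i')-\frac12\Big)_+.
\end{aligned} \tag{10}$$
An equation $v=(g)_+$ means $0\le v\perp v-g\ge0$. So (10) is an LCP $(q,M)$ of polynomial length, and $M$ has unit diagonal.

Given $t\ge0$, the first two lines determine all other variables and give $X_i=x_i$. The last line becomes $t=(t+\Phi(t))_+$, where
$$\Phi(t)=F(t)+F'(t)+\frac2R\sum_i\big(u_i(t)+u_i'(t)\big)-\frac12.$$

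Suppose there is no partition. For each $t$ there are signs $\sigma,\sigma'$ with
$$F(t)+F'(t)\ge\Big|\sum(\sigma_i-\sigma_i')b_i-\sum\sigma_i'a_i\Big|.$$
If $\sigma=\sigma'$, the right side is a positive integer. Otherwise the first sum is a nonzero multiple of $3A$, while the second has absolute value at most $A$. Hence $\Phi\ge\frac12$ everywhere, and (10) has no solution.

Suppose instead that $\sum\sigma_ia_i=0$, with $\sigma_1=1$. At $t^*=\sum\sigma_ib_i>0$ both $F$ and $F'$ vanish, and $u_i,u_i'\le\sum_l b_l'\le2b_1$. Therefore
$$\Phi(t^*)\le\frac{8(m+1)b_1}{R}-\frac12<0.$$
Since $\Phi$ is continuous and positive for large $t$, it has a positive zero. This zero yields a solution of (10).

Finally we examine $\widehat M^s$. In row $t$ of $M$, the entry in column $f$ is $-1/R$, and every other off-diagonal entry is $-2/R$. So the entry in column $f$ is discarded whenever $s\ge2$. Column $f$ of $\widehat M^s$ is then zero off the diagonal.

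Give $t$ the weight 1, give $u_i$ and $u_i'$ the weight $4^i$, and give $f$ a weight large enough to dominate its own row. Rows $u_i$ and $u'_i$ are strictly diagonally dominant for these weights, because $1+2\sum_{l=1}^{i-1}4^l<4^i$. So is row $t$, because $(4/R)\sum_{i=1}^{m+1}4^i<1$. Discarding further entries preserves dominance. Thus $\widehat M^s$ is a **Z**-matrix that maps a positive vector to a positive vector, and so it is a **P**-matrix [4, Sect. 3.11]. □

**Remark 11** Theorem 10 does not affect Theorems 10 and 13 of [1], or the class given by their condition (18). Those hypotheses control every principal submatrix of the relevant order. The definition of $\widehat M^s$ selects entries by their unweighted size, whereas its **P**-property permits arbitrary positive weights. In (10), the discarded entry is small only because the variable it multiplies is large.
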